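# On the Limits of Data Sparsity for Gaussian Kernel Quantile Regression with a Random Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A data sparse kernel estimator keeps only a few training points as centers. We study how few are enough for quantile regression with the Gaussian kernel. The predictor density is bounded above and below on $[0,1]^p$, the noise density is bounded above and, near the quantile, below, and the bandwidth lies in a fixed compact interval. The dimension $p$ is large, and both $p$ and the number $m$ of centers are fixed as $n\to\infty$. For every bounded nonconstant quantile function, we show that no method attains even the excess risk $n^{-1/2}\log n$ with fewer than $\exp(cp/\log\log p)$ centers. When the truth is a single kernel function centered inside the cube, $(27/4)^{p/2}$ centers bring the approximation error below $1/n$, so the bound is sharp up to the factor $\log\log p$ in the exponent. For such a truth and $3\le m\le\exp(p^{0.9})$, the smallest excess risk with $m$ centers is $n^{-\Theta(\log m)/p}$. If the training points form a regular grid instead, $p^2-p+1$ centers approximate the same truth to within $o(1/n)$.

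**Keywords:** approximation error, kernel learning, lower bound, quantile regression, sparsity

## 1. Introduction

A kernel regression estimator is a linear combination of kernel functions centered at the training points. These centers play the role that knots play for splines, and their number determines the cost of prediction. Zhang, Liu and Wu (2016) proposed to select them by an $L_1$ constraint on the coefficients, which they call the data sparsity constraint. They recommend it mainly when the true function is close to a short sum of kernel functions with unobserved centers.

Their theory bounds the estimation error by $n^{-1/2}\log n$ when the constraint level is fixed. For the approximation error, their Section 3.2 treats a single Gaussian function in one dimension and replaces its center by the nearest observation. They also suggest that the approximation error of a general short sum may be smaller than the estimation error. This leaves a basic question open. How many observed centers does it take to replace one unobserved center?

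In this paper we answer the question for a random design in high, fixed dimension $p$, under the density assumptions of Section 2. The number lies between $\exp(cp/\log\log p)$ and $(27/4)^{p/2}$. The lower bound allows an oracle to choose the centers and the coefficients, and to choose the bandwidth from a compact interval. Hence it cannot be avoided by another penalty, by best subset selection, or by the relevance vector machine (Tipping, 2001). We also find the order of the best error exponent for $3\le m\le\exp(p^{1-\eta})$ centers. Finally, we show that a quadratic number of centers suffices on a grid. Nearest neighbor distances have the same order $n^{-1/p}$ in both designs, so they do not explain the lower bound.

In the machine learning literature, centers outside the sample have been used since Burges (1996); see also Snelson and Ghahramani (2006). The lower bounds that we know of address other questions. Some concern a particular algorithm (Steinwart, 2003). Others use eigenvalues or dimension counting to show that one subspace cannot approximate many functions at once (Burt et al., 2020; Hsu, 2025). Here the subspace is chosen after the target, and one free center would be exact.

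The closest results come from numerical analysis. Duval and Peyré (2015) showed that, on a fine one-dimensional grid at low noise, the lasso uses two neighboring points for each spike. Davydov and Schaback (2019) showed that, for dilations of a fixed set of nodes, the rate of approximation is limited by the degree of the polynomials that the nodes reproduce. That limit fails for selected centers. At most $p$ points in general position reproduce only constants, yet $m$ points selected at different scales can attain an order proportional to $\log m$. Our lower bound has to cover all such configurations.

Section 2 describes the setting and Section 3 states the results. Section 4 lists what remains open. The proofs are in the appendices.

## 2. Methodology

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, with $X\in Q=[0,1]^p$. Fix $\tau\in(0,1)$, let $\rho_\tau(u)=u\{\tau-1(u\le0)\}$, and let $f_{\rm true}$ be the conditional $\tau$-quantile of $Y$. The excess risk of $f$ is
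$$e(f)=E\{\rho_\tau(Y-f(X))-\rho_\tau(Y-f_{\rm true}(X))\}.$$

**Assumption A:** $X$ has a density on $Q$ that is bounded above and bounded away from zero.

**Assumption B:** $f_{\rm true}$ is bounded. Uniformly in $X$, the conditional density of $Y-f_{\rm true}(X)$ is bounded above, and is bounded away from zero on some interval $[-a,a]$ with $a>0$.

If $F(\cdot\mid X)$ is the corresponding distribution function, then
$$e(f)=E\int_0^{f(X)-f_{\rm true}(X)}\{F(u\mid X)-\tau\}\,du .$$
The assumptions, and Jensen's inequality for $t\mapsto\int_0^t\min(u,a)\,du$, give constants $c,C>0$ with
$$c\min\{\|f-f_{\rm true}\|_1^2,1\}\le e(f)\le C\|f-f_{\rm true}\|_\infty^2. \tag{1}$$
Both norms are taken on $Q$ with Lebesgue measure.

Let $K_\sigma(x,x')=\exp\{-|x-x'|^2/(2\sigma^2)\}$, and fix a bandwidth range $\Sigma=[\sigma_0,\sigma_1]\subset(0,\infty)$. The functions that keep at most $m$ training points form the class
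$$\mathcal S_{n,m}=\Big\{b+\sum_{i\in S}\alpha_iK_\sigma(x_i,\cdot):\ |S|\le m,\ \ b,\alpha_i\in\mathbb R,\ \ \sigma\in\Sigma\Big\}.$$
The coefficients are unrestricted. We study the approximation error
$$d_{n,m}=\inf_{f\in\mathcal S_{n,m}}e(f).$$
Any fit in $\mathcal S_{n,m}$ has excess risk at least $d_{n,m}$, however it was computed or tuned.

We call $f_{\rm true}$ a *single kernel function* if $f_{\rm true}=b_0+\gamma K_\sigma(z,\cdot)$ with $\gamma\ne0$, $\sigma\in\Sigma$ and $z\in(0,1)^p$.

## 3. Statistical Theory

We give the lower bound in Section 3.1, the upper bounds in Section 3.2, and the grid example in Section 3.3. In all limits, $p$, $m$ and the distribution are fixed and $n\to\infty$.

### 3.1 Asymptotic Lower Bound

For $m\ge3$ with $\log m\le p/3$, define
$$\Gamma(m,p)=(\log m)\Big\{1+\log\frac{\log p}{\log(p/\log m)}\Big\}.$$
The factor in braces lies between $1$ and $1+\log\log p$. It is at most $1+\log(1/\eta)$ when $\log m\le p^{1-\eta}$.

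**Theorem 1** *There is an absolute constant $C_0$ with the following property. Suppose that Assumptions A and B hold and that $f_{\rm true}$ is not almost everywhere constant. If $m\ge3$, $\log m\le p/3$ and $C_0\Gamma(m,p)\le p$, then with probability tending to one,*
$$d_{n,m}\ge n^{-C_0\Gamma(m,p)/p}.$$

**Remark 2** For a single kernel function, an elementary bound comes from testing against a product of $m$ linear factors, one vanishing at each selected center. Its exponent is of order $m/p$, which only shows that of the order of $p$ centers are needed. Theorem 1 replaces $m$ by essentially $\log m$.

### 3.2 Approximation Ability of a Few Centers

Let $h$ be the largest distance from a point of $Q$ to the sample. The observation nearest to $z$ approximates $K_\sigma(z,\cdot)$ with error $O(h)$. Now add a second center on the same ray from $z$, at distance $\sqrt h$, and extrapolate linearly back to $z$. The extrapolation error is $O(h^{3/2})$. The second center has weight $O(\sqrt h)$, so moving it to an observation also costs only $O(h^{3/2})$. Part (a) below iterates this idea. Part (b) is the classical polynomial reproduction argument (see Davydov and Schaback, 2019), included for completeness.

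**Theorem 3** *Suppose that Assumptions A and B hold and that $f_{\rm true}$ is a single kernel function. Then $d_{n,m}=O_P\{(n^{-1}\log n)^{2t/p}\}$ in each of the following cases:*

*(a) $t>0$ and $m\ge3e^{3t}$;*

*(b) $t$ is a positive integer and $m\ge\binom{p+t-1}{p}$.*

Together, the two theorems give our main conclusions.

**Corollary 4** *Suppose that Assumptions A and B hold. There are absolute constants $c_0>0$ and $p_0$ for which the following statements are true.*

*(a) Let $p\ge p_0$ and let $f_{\rm true}$ not be almost everywhere constant. If $\hat f_n\in\mathcal S_{n,n}$ satisfies $e(\hat f_n)=O_P(n^{-1/2}\log n)$, then with probability tending to one it uses more than $\exp(c_0p/\log\log p)$ centers.*

*(b) Let $p\ge p_0$ and let $f_{\rm true}$ be a single kernel function. The least $m^*$ with $d_{n,m^*}=O_P(1/n)$ satisfies*
$$\exp(c_0p/\log\log p)\le m^*\le(27/4)^{p/2}.$$

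*(c) For each $\eta\in(0,1)$ there are $C_\eta$ and $p_\eta$ such that, if $p\ge p_\eta$, $3\le m\le\exp(p^{1-\eta})$ and $f_{\rm true}$ is a single kernel function, then with probability tending to one,*
$$n^{-C_\eta(\log m)/p}\le d_{n,m}\le n^{-(\log m)/(3p)}.$$

**Remark 5** The constructions in Theorem 3 are uniform over $z$ in compact subsets of $(0,1)^p$. For known $\sigma$, they can therefore be applied to any $\sqrt n$-consistent estimate of $(b_0,\gamma,z)$. By (1), the resulting estimator attains the same bounds up to an additive $O_P(1/n)$.

### 3.3 An Illustrative Example with a Regular Design

The next example shows that Theorem 1 depends on the randomness of the design.

**Theorem 6** *Suppose that $(X,Y)$ satisfies Assumptions A and B and that $f_{\rm true}$ is a single kernel function. Let $n=N^p$, and replace $x_1,\dots,x_n$ by the grid $\{1/N,2/N,\dots,1\}^p$. Then $d_{n,m}=O(n^{-1-1/p})$ for $m=p^2-p+1$.*

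A polynomial curve with lattice coefficients meets the lattice at every integer value of its parameter, and such a curve can be made to pass very close to $z$. The problem then becomes one-dimensional. Restriction to curves of low degree is familiar from the self-correction of polynomials (Gemmell and Sudan, 1992).

## 4. Discussion

Under our assumptions, a truth with one center can require $\exp(p^{1-o(1)})$ selected centers. Changing the penalty cannot remove this cost, whereas letting the centers leave the sample does.

Several questions remain. We do not know whether the factor $\log\log p$ in Corollary 4(b) is necessary. It enters the proof only through the recursion in Lemma 14. The constant $C_0$ is large and the sample size needed depends on $p$ and $m$, so Theorem 1 makes no claim about the low-dimensional experiments of Zhang et al. (2016). We also have not treated the Laplacian kernel, or bandwidths that tend to zero or infinity.

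## Appendix A. Proof of Theorem 1

In the appendices, the constants in $O(\cdot)$ and the meaning of "$n$ large" may depend on $p$, $m$, $\Sigma$ and the distribution. They never depend on the sample or on the weights. For a polynomial $g$, let $\|g\|$ be the Euclidean norm of its coefficients. Put $N_l=\binom{p+l}{l}$.

We first fix some integers. For $r\ge0$, let $R_r=(p+2)^{r+1}$, and let $l_r$ be the least positive integer with
$$N_{l_r}\ge2^{r+3}\,4^{2^r}\,pR_r. \tag{2}$$
Set $u_0=1$ and $u_{r+1}=2u_r+l_r+1$. Let $J$ be the least integer with $2^{2^J}>m$, and put $D=u_J+l_J$.

**Lemma 7** *If $p/\log m$ exceeds an absolute constant, then $D\le C_1\Gamma(m,p)$ for an absolute constant $C_1$.*

**Proof of Lemma 7:** In this proof $C$ denotes absolute constants. Note that $2^J\le3\log m$ and that $p$ is large. For $r\le J$, the logarithm $y_r$ of the right side of (2) satisfies
$$y_r\le C\{2^r+(r+1)\log p\}\le p/4.$$
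We have $\log N_l\ge l\log(1+p/l)$, and the right side increases in $l$. At $l=2y_r/\log(p/y_r)$ it is at least $y_r$, because there $p/l\ge(p/y_r)^{1/2}$. Hence $l_r\le1+2y_r/\log(p/y_r)$.

If $2^r\le\sqrt p$, then $\log(p/y_r)\ge\frac14\log p$. Otherwise $y_r\le C2^r$ and $\log(p/y_r)\ge\frac12\log(p/2^r)$. In both cases,
$$l_r+1\le C\{r+1+2^r/\log(p/2^r)\}.$$
Solving the recursion gives $u_J=2^J\{1+\sum_{r<J}2^{-r-1}(l_r+1)\}$. With $\omega=\log(p/\log m)$, it follows that
$$D\le C2^J\Big\{1+\sum_{r\le J}\frac1{\log(p/2^r)}\Big\}\le C(\log m)\Big\{1+\sum_{j=0}^J\frac1{\omega+j}\Big\}.$$
The last sum is at most $1+\log\{(\omega+J)/\omega\}$, and $\omega+J\le3\log p$. □

Choose $C_0\ge121(C_1+2)$ large enough that the condition $C_0\Gamma(m,p)\le p$ implies the hypothesis of Lemma 7. Then $121(D+2)\le C_0\Gamma(m,p)\le p$. Put
$$\lambda=n^{60/p},\qquad\text{so that}\qquad\lambda^{-D-2}\ge1/n.$$
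The core of the proof is the following statement about moments, proved in Appendix B.

**Proposition 8** *Let $\mathcal L_n$ be a nonrandom set of at most $n^3$ linear functionals on polynomials. With probability tending to one, the following holds for all $\Lambda\in\mathcal L_n$, all $S$ with $|S|\le m$, and all weights $w_i\in[-1,1]\cap n^{-1}\mathbb Z$. If*
$$\Big|\sum_{i\in S}w_ig(x_i)-\Lambda g\Big|\le\lambda^{-D-1}\|g\|\quad\text{whenever }\deg g\le D, \tag{3}$$
*then $|w_i|\le1/\lambda$ for every $i\in S$.*

To pass from functions to moments we use the next lemma. Comparisons of this kind are standard for Gaussian mixtures (Doss et al., 2023), but we need one for signed, unbounded weights. Write $\phi_\sigma(z,\cdot)=e^{|z|^2/(2\sigma^2)}K_\sigma(z,\cdot)$.

**Lemma 9** *For fixed $k$, uniformly in $\sigma\in\Sigma$, $z_1,\dots,z_k\in Q$ and $b,w_1,\dots,w_k\in\mathbb R$,*
$$\max_{|\beta|\le D}\Big|\sum_iw_iz_i^\beta\Big|=O\Big(\Big\|b+\sum_iw_i\phi_\sigma(z_i,\cdot)\Big\|_1\Big).$$

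**Proof of Lemma 9:** Let $a_\beta=\sum_iw_iz_i^\beta$ and $A=\max\{|a_\beta|:\max_j\beta_j<k\}$. For each coordinate $j$, the monic polynomial $\prod_i(u-z_{ij})$ vanishes at every $z_{ij}$, and its coefficients have absolute sum at most $2^k$. The resulting recurrences give $|a_\beta|\le2^{k|\beta|}A$ for all $\beta$. It therefore suffices to bound $A+|b|$ by a multiple of the norm.

If this is impossible, there is a sequence with $A+|b|=1$ along which the norm tends to zero. Pass to a subsequence on which $\sigma$, $b$ and every $a_\beta$ converge. The functions
$$\sum_iw_ie^{\langle x,z_i\rangle/\sigma^2}=\sum_\beta\frac{a_\beta x^\beta}{\beta!\,\sigma^{2|\beta|}}$$
then converge locally uniformly to an entire function $F$ with $|F(x)|\le\exp(2^k\sigma_0^{-2}\sum_j|x_j|)$. In the limit, $F(x)+be^{|x|^2/(2\sigma^2)}=0$ on $Q$, and hence on $\mathbb R^p$. Comparing growth gives $b=0$. Then $F=0$ and all $a_\beta=0$, which contradicts $A+|b|=1$. □

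**Proof of Theorem 1:** Suppose that some $f=b+\sum_{i\in S}\alpha_i\phi_\sigma(x_i,\cdot)\in\mathcal S_{n,m}$ has $\|f-f_{\rm true}\|_1\le\lambda^{-D-2}$. Since $f_{\rm true}$ has positive distance from the constants, $W=\max_i|\alpha_i|$ is at least a fixed $c_1>0$ for large $n$.

Round $\alpha_i/W$ and $1/W$ toward zero to multiples $w_i$ and $\theta$ of $1/n$. Round $\sigma$ down to $\sigma'\in\sigma_0+n^{-1}\mathbb Z$. Then $\max_i|w_i|=1$, and for a fixed $C_2$,
$$\Big\|b/W+\sum_{i\in S}w_i\phi_{\sigma'}(x_i,\cdot)-\theta f_{\rm true}\Big\|_1\le C_2\lambda^{-D-2}. \tag{4}$$

There are $O(n^2)$ possible pairs $(\theta,\sigma')$. For each pair, fix in advance one function $b^\circ+\sum_{j\le m}w_j^\circ\phi_{\sigma'}(z_j,\cdot)$, with $z_j\in Q$, that lies within $C_2\lambda^{-D-2}$ of $\theta f_{\rm true}$, if there is one. Put $\sum_jw_j^\circ\delta_{z_j}$ into $\mathcal L_n$, where $\delta_z$ is evaluation at $z$. This set is nonrandom.

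By (4), the pair obtained from $f$ has such a functional $\Lambda$. Lemma 9 with $k=2m$ shows that the moments of $\sum_iw_i\delta_{x_i}-\Lambda$ up to order $D$ are $O(\lambda^{-D-2})$. Thus (3) holds for large $n$. On the event of Proposition 8, this contradicts $\max_i|w_i|=1$.

On that event no such $f$ exists, and (1) gives, for large $n$,
$$d_{n,m}\ge c\lambda^{-2D-4}\ge n^{-121(D+2)/p}\ge n^{-C_0\Gamma(m,p)/p}.\qquad\blacksquare$$

## Appendix B. Proof of Proposition 8

A relation such as (3) is unlikely to occur in the sample unless it survives a movement of the points. We differentiate it, as in Terracini's lemma on secant varieties, and find that half of the points can move individually while staying close to one space of small dimension (Lemma 12). These points can then be replaced by derivatives at very few points (Lemma 13). The replacement has few enough parameters for the argument to be repeated on the other half (Lemma 14). Lemmas 12 and 13 compare two estimates of one determinant, in the manner of Bombieri and Pila (1989).

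### B.1 A General Position Event

Let $G$ be a polynomial map from $\mathbb R^N$ to a finite-dimensional Euclidean space, and let $v>0$. Call $x$ *$v$-regular* for $G$ if there is a polynomial map $\psi:\mathbb R^N\to\mathbb R^N$ of degree at most $D$ such that $\psi(0)=x$, $|\det\psi'(0)|\ge v$, and
$$|\partial^\beta\psi(0)|\le1\quad(1\le|\beta|\le D),\qquad|\partial^\beta(G\circ\psi)(0)|\le1\quad(0\le|\beta|\le D).$$
Call $x$ *$v$-singular* if $|G(x)|\le1$ but $x$ is not $v$-regular. These conditions are semialgebraic, hence measurable.

We use the algebraic lemma of Yomdin (1987) and Gromov (1987); see Binyamini and Novikov (2019, Section 1.1):

> A semialgebraic subset of $[0,1]^k$ of dimension $N$ is the union of the images of at most $C$ maps of class $C^D$ on $(0,1)^N$ whose derivatives up to order $D$ are bounded by $C$. The constant $C$ depends only on $k$, $D$, and the number and degrees of the defining polynomials.

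In particular, $C$ does not depend on the coefficients of those polynomials.

**Lemma 10** *The $v$-singular points in $[0,1]^N$ have measure at most $Cv$, where $C$ depends only on $N$, $D$, $\deg G$ and the dimension of the target space.*

**Proof of Lemma 10:** Consider the graph of $G$ over $\{x\in[0,1]^N:|G(x)|\le1\}$. If its dimension is less than $N$, its projection has measure zero. Otherwise, apply the algebraic lemma after a fixed affine rescaling. This covers the graph by boundedly many maps $(\psi_j,G\circ\psi_j)$ whose derivatives up to order $D$ are bounded by some $C'\ge1$.

If $x=\psi_j(u)$ and $|\det\psi_j'(u)|\ge(C')^Nv$, then the Taylor polynomial of $\psi_j(u+\cdot/C')$ shows that $x$ is $v$-regular. By the area formula, the remaining values of $u$ have an image of measure at most $(C')^Nv$ under each $\psi_j$. □

From now on, weights lie in $[-1,1]\cap n^{-1}\mathbb Z$, $\Lambda\in\mathcal L_n$, and $\mu_S=\sum_{i\in S}w_i\delta_{x_i}$. The number $M$ always has the form $m2^{-j}$ for an integer $j\ge0$. For $t=0,\dots,D$, put
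$$\epsilon_t=\lambda^{t-D-1}\in[1/n,1].$$
For a linear space $V$ of polynomials, $V_t$ denotes its elements of degree at most $D-t$. We need three definitions.

- An *ideal on* $T\subset\{1,\dots,n\}$ is a set $\{g:\partial^\beta g(x_i)=0\text{ for }i\in T,\ |\beta|\le k_i\}$, where $0\le k_i\le D$. We write $I(T,l)$ when all $k_i=l$.
- A functional is *$(V,t)$-small* if its norm on $V_t$ is at most $\epsilon_t$.
- An index $i$ is *$(V,t)$-absorbed* if $x_i$ is $n^{-28}$-regular for the map $x\mapsto\epsilon_t^{-1}w_i\delta_x|_{V_t}$ into the dual of $V_t$.

The last two properties persist when $V$ is replaced by a subspace or $t$ is increased.

**Lemma 11** *With probability $1-O(1/n)$, the following hold for all $M\ge1$, all $t$ and $\Lambda$, all disjoint sets $S\neq\emptyset$ and $T$ of size at most $M$, all weights on $S$, and all ideals $I$ on $T$.*

*(i) If $\mu_S-\Lambda$ is $(I,t)$-small, then $(x_i)_{i\in S}$ is $n^{-7M}$-regular for*
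$$G\big((z_i)_{i\in S}\big)=\epsilon_t^{-1}\Big(\sum_{i\in S}w_i\delta_{z_i}-\Lambda\Big)\Big|_{I_t}.$$

*(ii) There are at most $M/4$ indices $i\in S$ for which $w_i\delta_{x_i}$ is $(I,t)$-small but $i$ is not $(I,t)$-absorbed.*

**Proof of Lemma 11:** For given $M$, the number of choices of $t$, $\Lambda$, the index sets, the orders $k_i$ and the weights is $O(n^{3+3M})=O(n^{6M})$. Fix one choice and condition on $(x_i)_{i\in T}$. All the polynomial maps involved are now nonrandom, with bounded degrees and dimensions. The points $x_i$, $i\in S$, are independent with bounded density.

By Lemma 10, (i) fails with probability $O(n^{-7M})$, and (ii) fails with probability $O\{(n^{-28})^{M/4}\}=O(n^{-7M})$. Now sum over the choices and over the finitely many $M\ge1$. □

The rest of the argument is deterministic. We work on this event and take $n$ large.

### B.2 Two Determinant Estimates

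Both estimates use the same *greedy selection*. Its inputs are an ideal $I$ on $T$, a set $A$ of at most $m$ weighted indices, and integers $t\ge0$ and $l\ge1$ with $t+l\le D$.

For as long as possible, choose $i_j\in A$ and a polynomial $g_j\in I\cap I(\{i_1,\dots,i_{j-1}\},l)$ such that
$$\deg g_j\le D-t-l,\qquad\|g_j\|=1,\qquad|w_{i_j}g_j(x_{i_j})|>\epsilon_{t+l}=\lambda^l\epsilon_t. \tag{5}$$
The chosen indices are distinct and lie outside $T$, so the process stops at some set $U=\{i_1,\dots,i_a\}$. At that point,
$$w_i\delta_{x_i}\text{ is }\big(I\cap I(U,l),\,t+l\big)\text{-small for every }i\in A. \tag{6}$$
For $|\beta|\le l$, define $g_{j\beta}(x)=g_j(x)(x-x_{i_j})^\beta$. These polynomials lie in $I_t$ and have norm $O(1)$. Their derivatives up to order $l$ vanish at $x_{i_k}$ for $k<j$.

**Lemma 12** *Let $|S|\le M$, and let $I$ be an ideal on $T$ with $|T|\le M/8$. Suppose that $\mu_S-\Lambda$ is $(I,t)$-small, where $t<D$. Then $I$ has a subspace $V$ of codimension at most $(p+1)M$ such that all but at most $M/2$ indices of $S$ are $(V,t+1)$-absorbed.*

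**Proof of Lemma 12:** If $M<1$, then $S$ is empty and we take $V=I$. Otherwise, run the greedy selection with $A=S$ and $l=1$. We claim that $a\le M/8$, and we may assume that $a\ge1$.

Evaluations at the points of $T$ vanish on $I$, so Lemma 11(i) applies to $S\setminus T$. Let $G$ and $\psi$ be the corresponding maps. Form the $pa\times pa$ matrix
$$B_{(j,\beta),(k,\nu)}=\epsilon_t^{-1}w_{i_k}\partial^\nu g_{j\beta}(x_{i_k}),\qquad|\beta|=|\nu|=1.$$
It is block triangular, and its $j$th diagonal block is $\epsilon_t^{-1}w_{i_j}g_j(x_{i_j})$ times the identity. By (5),
$$|\det B|\ge\lambda^{pa}=n^{60a}.$$

On the other hand, $B$ is obtained from the derivative $G'=(G\circ\psi)'(0)\,\psi'(0)^{-1}$ by evaluating at the polynomials $g_{j\beta}$ and selecting columns. Hence $B=B_1\psi'(0)^{-1}B_2$, where $B_1$ and $B_2$ have entries $O(1)$. Up to sign, each minor of $\psi'(0)^{-1}$ is a minor of $\psi'(0)$ divided by $\det\psi'(0)$, and so is $O(n^{7M})$. The Cauchy–Binet formula gives $\det B=O(n^{7M})$. Since $7/60<1/8$, the claim follows.

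Now $V=I\cap I(U,1)$ has codimension at most $(p+1)a$ in $I$. It is an ideal on $T\cup U$, a set of size at most $M/4$. By (6) and Lemma 11(ii), at most $M/4$ indices of $S\setminus(T\cup U)$ fail to be $(V,t+1)$-absorbed. □

**Lemma 13** *Let $I$ be an ideal on $T$, and let $V\subset I$ have codimension at most $R$. Suppose that $|A|\le m$ and that every index in $A$ is $(V,t)$-absorbed. Then for $1\le l\le D-t$ there is a set $U\subset A\setminus T$ that satisfies (6) and $|U|N_l\le pR$.*

**Proof of Lemma 13:** Run the greedy selection and put $q=aN_l$. We may assume that $q\ge1$. Let $\psi_k$ be a map witnessing that $i_k$ is absorbed, and form the $q\times q$ matrix
$$B_{(k,\nu),(j,\beta)}=\frac{w_{i_k}}{\epsilon_t\,\nu!}\,\partial^\nu(g_{j\beta}\circ\psi_k)(0),\qquad|\nu|,|\beta|\le l.$$

We first bound $\det B$ from below. The blocks with $k<j$ vanish. The $j$th diagonal block sends a polynomial $P$ of degree at most $l$ to the Taylor polynomial of order $l$ of
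$$\epsilon_t^{-1}w_{i_j}\,(g_j\circ\psi_j)\,P(\psi_j-x_{i_j}).$$
This map is block triangular with respect to degree. On homogeneous polynomials of degree $d$, its diagonal part is $\epsilon_t^{-1}w_{i_j}g_j(x_{i_j})$ times the substitution $P\mapsto P\circ\psi_j'(0)$. If these polynomials form a space of dimension $n_d$, the substitution has determinant $\{\det\psi_j'(0)\}^{dn_d/p}$. Using (5), $d\le l$ and $|\det\psi_j'(0)|\ge n^{-28}$, we obtain
$$|\det B|\ge(\lambda^ln^{-28l/p})^q\ge n^{32q/p}.$$

We next bound it from above. All entries of $B$ are $O(1/\epsilon_t)=O(n)$. The vectors $\xi\in\mathbb R^q$ with $\sum\xi_{j\beta}g_{j\beta}\in V$ form a subspace of codimension at most $R$. On this subspace $|B\xi|=O(|\xi|)$, by the definition of absorption. Thus all but at most $R$ singular values of $B$ are $O(1)$, and $\det B=O(n^R)$.

If $q>pR$, the two bounds give $n^{31/p}=O(1)$, which is false for large $n$. □

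### B.3 The Recursion

**Lemma 14** *Let $r\ge0$, let $|S|\le M$, and let $I$ be an ideal on $T$ with $|T|\le2^{-r-2-2^r}M$. Suppose that $\mu_S-\Lambda$ is $(I,t)$-small, where $t+u_r\le D$. Then $I$ has a subspace $V$ of codimension at most $R_rM$ such that all but at most $2^{-2^r}M$ indices of $S$ are $(V,t+u_r)$-absorbed.*

**Proof of Lemma 14:** The case $r=0$ is Lemma 12. Assume the statement for $r$ and the hypotheses for $r+1$. Write $\Delta=2^r$, so that $|T|\le2^{-r-3-2\Delta}M$.

A first application of the induction hypothesis gives $V'\subset I$ of codimension at most $R_rM$, and a set $A\subset S$ of $(V',t+u_r)$-absorbed indices. The remainder $S'=S\setminus A$ has size at most $M'=2^{-\Delta}M$.

Apply Lemma 13 to $A$, with $t+u_r$ in place of $t$ and with $l=l_r$. Put $I'=I\cap I(U,l_r)$. Its codimension in $I$ is at most $|U|N_{l_r}\le pR_rM$. By (2), $|U|\le2^{-r-3-2\Delta}M$, and therefore
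$$|T\cup U|\le2^{-r-2-\Delta}M'.$$
By (6), the functional
$$\mu_{S'}-\Lambda=(\mu_S-\Lambda)-\sum_{i\in A}w_i\delta_{x_i}$$
is a sum of at most $m+1$ functionals that are $(I',t+u_r+l_r)$-small. Since $\lambda\ge m+1$ for large $n$, it is $(I',t+u_r+l_r+1)$-small.

We can now apply the induction hypothesis to $S'$, $M'$ and $I'$. This gives $V''\subset I'$ of codimension at most $R_rM'$ such that all but at most $2^{-2\Delta}M$ indices of $S'$ are $(V'',t+u_{r+1})$-absorbed.

Take $V=V'\cap V''$. Every index absorbed in either application is $(V,t+u_{r+1})$-absorbed. The codimension of $V$ in $I$ is at most $(p+2)R_rM=R_{r+1}M$. □

**Proof of Proposition 8:** Let $I$ be the space of all polynomials, which is the ideal on the empty set. Condition (3) says that $\mu_S-\Lambda$ is $(I,0)$-small. Apply Lemma 14 with $r=J$ and $M=m$. Since $2^{-2^J}m<1$, every index of $S$ is $(V,u_J)$-absorbed, for some $V$ of codimension at most $R_Jm$.

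Lemma 13 with $l=l_J$ gives a set $U$ with $|U|\le pR_Jm/N_{l_J}$. This is less than one by (2), so $U$ is empty. By (6), every $w_i\delta_{x_i}$ is $(I,D)$-small. Testing on the constant polynomial $1$ gives $|w_i|\le\epsilon_D=1/\lambda$. ■

## Appendix C. Proof of Theorem 3

Put $h=C(n^{-1}\log n)^{1/p}$ with $C$ large. By Assumption A and a union bound over small cubes, with probability tending to one every point of $Q$ is within $h$ of an observation. We work on this event.

Let $\Phi(z)=K_\sigma(z,\cdot)$. Its derivatives in $z$ of each order are bounded in the supremum norm. By (1), it suffices to approximate $\Phi(z)$ to within $O(h^t)$. In this appendix the constants may also depend on $t$.

(a) We prove by induction on $\lceil2t\rceil$ that at most $3e^{3t}$ observations suffice, uniformly for $z$ in any compact subset of $(0,1)^p$. For $t\le1$, use the nearest observation.

For $t>1$, let $x$ be the nearest observation and put $v=(x-z)/h$, so that $|v|\le1$. Let $H_j=\sum_{i\le j}1/i$, choose $k$ with $H_k\ge t$, and put $s_j=h^{1/j}$ for $j\le k$. Lagrange interpolation of $s\mapsto\Phi(z+sv)$ at these nodes gives
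$$\Phi(z)=\sum_{j=1}^k\omega_j\Phi(z+s_jv)+O(s_1\cdots s_k),\qquad\omega_j=\prod_{i\ne j}\frac{s_i}{s_i-s_j}.$$
The remainder is $O(h^{H_k})=O(h^t)$. Since $s_i/s_j\to0$ for $i<j$,
$$\omega_j=O\Big(\prod_{i<j}s_i/s_j\Big)=O(h^{H_j-1}).$$

The first node, $z+s_1v=x$, is an observation. Discard the terms with $H_j-1\ge t$. In each remaining term with $j\ge2$, approximate $\Phi(z+s_jv)$ with exponent $t-(H_j-1)\le t-1/2$. The induction hypothesis allows this, because these nodes lie in a slightly larger compact set. The total error is $O(h^t)$.

As $H_j-1\ge\log\{(j+1)/2\}$, the number of observations used is at most
$$1+3e^{3t}\sum_{j\ge2}\Big(\frac2{j+1}\Big)^3\le1+2e^{3t}\le3e^{3t}.$$

(b) Fix $\binom{p+t-1}{p}$ points $z_j$ on which interpolation by polynomials of degree less than $t$ is uniquely solvable. For some $\rho>0$, the Lagrange weights at the origin stay bounded when each point moves by at most $\rho$. Choose observations within $h$ of the points $z+hz_j/\rho$. They lie within $O(h)$ of $z$, and with bounded weights they reproduce the value at $z$ of every polynomial of degree less than $t$. Taylor's theorem gives the error $O(h^t)$. ■

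## Appendix D. Proof of Corollary 4

Take $c_0=1/(6C_0)$ and $m=\lfloor\exp(c_0p/\log\log p)\rfloor$. For large $p$, we have $C_0\Gamma(m,p)\le p/3$. Theorem 1 then gives $d_{n,m}\ge n^{-1/3}$ with probability tending to one. This proves (a) and the lower bound in (b).

For the upper bound in (b), apply Theorem 3(b) with $t=\lfloor p/2\rfloor+1$, so that $2t/p>1$. The inequality $\binom{p+j}{p}(2/3)^p(1/3)^j\le1$ with $j=\lfloor p/2\rfloor$ bounds the number of centers by $(27/4)^{p/2}$.

In (c), the lower bound is Theorem 1 with $C_\eta=C_0\{1+\log(1/\eta)\}$. For the upper bound, Theorem 3 applies with $t=\max\{1,\frac13\log(m/3)\}$, and $2t>\frac13\log m$. ■

## Appendix E. Proof of Theorem 6

Let $h=1/N$ and $q=\lceil\sqrt N\rceil$. Expand the fractional parts of the coordinates of $z/h$ in base $q$. This gives vectors $a_0,\dots,a_{p-1}\in h\mathbb Z^p$ with $|a_0-z|=O(h)$, $|a_j|=O(\sqrt h)$ for $j\ge1$, and
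$$z=\sum_{j=0}^{p-1}a_jq^{-j}+O(hq^{1-p}).$$
Define the curve $\zeta(s)=\sum_ja_js^j$. Then $|\zeta(1/q)-z|=O(h^{(p+1)/2})$, and $|\zeta(s)-z|=O(\sqrt h)$ for $0\le s\le p^2$. Since $z$ is an interior point, $\zeta(0),\zeta(1),\dots,\zeta(p^2-p)$ are design points for large $N$.

If $g$ is a polynomial of degree at most $p$, then $g\circ\zeta$ has degree at most $p^2-p$. The Lagrange weights $\omega_j$ at $1/q$ for the nodes $0,\dots,p^2-p$ are bounded, and they satisfy
$$\sum_j\omega_jg(\zeta(j))=g(\zeta(1/q)).$$
Apply this identity to the Taylor polynomial of order $p$ of $\Phi$ at $z$. We obtain
$$\Big\|\sum_{j=0}^{p^2-p}\omega_j\Phi(\zeta(j))-\Phi(z)\Big\|_\infty=O(h^{(p+1)/2}).$$
By (1), $d_{n,m}=O(h^{p+1})=O(n^{-1-1/p})$. ■

## References

G. Binyamini and D. Novikov. Complex cellular structures. *Annals of Mathematics*, 190, 2019. arXiv:1802.07577.

E. Bombieri and J. Pila. The number of integral points on arcs and ovals. *Duke Mathematical Journal*, 59, 1989.

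C. J. C. Burges. Simplified support vector decision rules. In *International Conference on Machine Learning*, 1996.

D. R. Burt, C. E. Rasmussen, and M. van der Wilk. Convergence of sparse variational inference in Gaussian processes regression. *Journal of Machine Learning Research*, 21, 2020.

O. Davydov and R. Schaback. Optimal stencils in Sobolev spaces. *IMA Journal of Numerical Analysis*, 39, 2019. arXiv:1611.04750.

N. Doss, Y. Wu, P. Yang, and H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*, 51, 2023.

V. Duval and G. Peyré. Sparse spikes deconvolution on thin grids. arXiv:1503.08577, 2015.

P. Gemmell and M. Sudan. Highly resilient correctors for polynomials. *Information Processing Letters*, 43, 1992.

M. Gromov. Entropy, homology and semialgebraic geometry. *Astérisque*, 145–146, 1987.

D. Hsu. Dimension lower bounds for linear approaches to function approximation. arXiv:2508.13346, 2025.

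E. Snelson and Z. Ghahramani. Sparse Gaussian processes using pseudo-inputs. In *Advances in Neural Information Processing Systems*, 18, 2006.

I. Steinwart. Sparseness of support vector machines. *Journal of Machine Learning Research*, 4, 2003.

M. E. Tipping. Sparse Bayesian learning and the relevance vector machine. *Journal of Machine Learning Research*, 1, 2001.

Y. Yomdin. Volume growth and entropy. *Israel Journal of Mathematics*, 57, 1987.

C. Zhang, Y. Liu, and Y. Wu. On quantile regression in reproducing kernel Hilbert spaces with the data sparsity constraint. *Journal of Machine Learning Research*, 17:1–45, 2016.
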